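# ON THE EULER EQUATION IN THE BOLZA PROBLEM WITHOUT GROWTH CONDITIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider Bolza functionals whose integrand is finite, convex and real analytic in the velocity and, together with its velocity derivatives, of class $C^{1,1}$. We prove that every $W^{1,1}$-local minimizer satisfies the Euler equation almost everywhere, the derivative of the momentum being the approximate one. No growth, coercivity or nondegeneracy condition is imposed, and for scalar arcs smoothness in the velocity can replace analyticity. If the integrand is moreover analytic in all variables, the equation holds in the usual sense on an open dense set. Examples with arcs in the plane show that the equation can fail almost everywhere if convexity is dropped or $C^{1,1}$ is replaced by $C^{1,\alpha}$ with $\alpha<1$, and that without joint analyticity its integral form can fail on every interval.

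2020 *Mathematics Subject Classification.* 49K05, 49K15, 49N60.

*Key words:* Bolza problem, Euler equation, degenerate convexity, approximate derivative.

## 1. Introduction

This paper is about local minimizers of

$$J(x(\cdot))=\ell(x(0),x(T))+\int_0^T L(t,x(t),\dot x(t))\,dt$$

among absolutely continuous arcs in $\mathbb R^n$. In this formula

- $\ell$ is any function with values in $(-\infty,\infty]$, so that arbitrary end point constraints are allowed;
- $L(t,x,v)$ is a finite differentiable function on $\mathbb R\times\mathbb R^n\times\mathbb R^n$, with no bound on its growth from above or below.

For a minimizer $\bar x(\cdot)$ put $p(t)=L_v(t,\bar x(t),\dot{\bar x}(t))$ and $q(t)=L_x(t,\bar x(t),\dot{\bar x}(t))$. The Euler equation is

$$\dot p(t)=q(t).\tag{1}$$

The velocity of a minimizer may be unbounded on every interval, and then arbitrarily small smooth variations may make the integral infinite. There are two established ways around this. One assumes an estimate for the dependence of $L$ on $x$ in a tube about the trajectory [3, 7, 12, 14]. The other assumes superlinear growth or strict convexity in $v$ and proves that the velocity is locally bounded on an open set of full measure [2, 4, 5, 20].

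Theorem 2.1 of Ioffe [13] aims at much more. For a smooth integrand it states that (1) holds whenever $q$ is summable, with no uniform hypothesis near the trajectory. We shall see that this is false as stated. It does, however, raise a basic question: does the Euler equation remain a necessary condition, in any sense, when neither kind of assumption is made?

For general integrands the answer is no, even if they are real analytic. Our main result is that it is yes for sufficiently smooth integrands that are convex and analytic in the velocity, however degenerate. Then (1) holds almost everywhere with the approximate derivative. This covers all convex polynomials in $v$ with smooth coefficients, in particular integrands of Manià's type and semidefinite quadratic forms of variable rank.

The proof replaces the minimizer by chords where it is fast. On a typical interval of length $h$, convexity alone bounds the price of this operation by $o(h^2)$. A violation of (1), on the other hand, yields a gain of order only $h^3$. The missing order is obstructed by certain terms of the Euler operator in the degenerate directions of $L_{vv}$. We show that minimality forces these terms to vanish at almost every instant.

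Section 2 states the results and compares them with earlier work. Section 3 collects facts about convex and analytic functions. The main theorem is proved in Section 4 and the remaining ones in Section 5.

**Notation:**

$X$ stands for $(t,x)$, and $|\cdot|$ is the Euclidean norm or Lebesgue measure;

$C^{1,\alpha}$ is the class of functions with locally $\alpha$-Hölder gradient;

$F[y;D]=\int_D F(t,y,\dot y)\,dt$ for an integrand $F$ and an arc $y$ on an interval $D$;

$C$ and $c$ are positive constants that may change from line to line;

$\operatorname{ap}\dot p(\tau)=a$ means that for each $\varepsilon>0$ the set of $t$ with $|p(t)-p(\tau)-(t-\tau)a|>\varepsilon|t-\tau|$ has density zero at $\tau$.

## 2. Statements of main results

We call $\bar x(\cdot)$ a *$W^{1,1}$-local minimizer* if $L$ is summable along it, $J(\bar x)<\infty$, and $J(x)\ge J(\bar x)$ for all $x(\cdot)$ in a $W^{1,1}$-neighborhood along which $L$ is summable. Strong and global minimizers with finite value are of this kind. Our assumptions are the following.

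- (H₁) $L$ is infinitely differentiable in $v$, and $L$ and each of its derivatives in $v$ are of class $C^{1,1}$ in $(t,x,v)$.
- (H₂) $L(t,x,\cdot)$ is convex for all $(t,x)$.

The third assumption concerns a single instant $t$. It involves the Weierstrass function

$$e_t(w)=L(t,\bar x(t),\dot{\bar x}(t)+w)-L(t,\bar x(t),\dot{\bar x}(t))-\langle p(t),w\rangle .$$

- (H₃) One of the following holds:
  - (a) whenever $s\mapsto e_t(sw)$ vanishes to infinite order at $s=0$, it vanishes identically;
  - (b) the zero set of $e_t$ is bounded;
  - (c) $n=1$.

Call $\tau\in(0,T)$ *ordinary* if it is a Lebesgue point of $\dot{\bar x}$ and the rank of $L_{vv}(t,\bar x(t),\dot{\bar x}(t))$ equals its value at $\tau$ on a set of density one at $\tau$. Almost every point is ordinary.

**Theorem 2.1.** *Assume (H₁) and (H₂), and let $\bar x(\cdot)$ be a $W^{1,1}$-local minimizer. Then $\operatorname{ap}\dot p(\tau)=q(\tau)$ at every ordinary point $\tau$ at which (H₃) holds.*

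*In particular, $\operatorname{ap}\dot p=q$ almost everywhere if $L$ is real analytic in $v$, or strictly convex in $v$, or if $n=1$.*

Approximate differentiability of $p$ is part of the conclusion, since a priori $p$ is only measurable. By Whitney's theorem [21], the second assertion says that for each $\varepsilon>0$ there is a $C^1$ arc $P$ with $P=p$ and $\dot P=q$ outside a set of measure $\varepsilon$. If $p$ happens to have bounded variation, it says that the measure $dp-q\,dt$ is singular.

**Theorem 2.2.** *Let $L$ be real analytic in all variables and convex in $v$, and let $\bar x(\cdot)$ be a $W^{1,1}$-local minimizer. Then on an open dense subset of $(0,T)$ the function $p$, corrected on a null set, is locally absolutely continuous and satisfies (1).*

The next theorem marks the limits of these two results.

**Theorem 2.3.** *In each of the following cases there is a problem with $n=2$, $T=1$ and fixed end points that has a unique global minimizer with the stated property.*

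*(i) $L$ is real analytic and $L\ge |v|-C(1+|x|)$. Almost everywhere $p$ is constant and $q$ is a nonzero constant.*

*(ii) $L$ is convex and real analytic in $v$ and satisfies (H₁) with $C^{1,\alpha}$ in place of $C^{1,1}$, where $\alpha\in(0,1)$ is prescribed. Almost everywhere $p=0$ and $q$ is a nonzero constant.*

*(iii) $L$ is of class $C^\infty$, and convex and real analytic in $v$. Almost everywhere $q=0$, but $p$ has a jump in every interval.*

Thus convexity cannot be omitted from Theorems 2.1 and 2.2, and $C^{1,1}$ is the exact Hölder threshold in (H₁). The conclusion of Theorem 2.1 cannot be improved to the integral form on even one interval, and Theorem 2.2 needs joint analyticity.

We turn to earlier work, beginning with [13]. The hypotheses (H₄), (H₅) of that paper ask for a Lipschitz condition in $x$, with a summable constant, on balls about the trajectory whose radii are merely positive and measurable. For a $C^1$ integrand they hold as soon as $L$ and $L_x$ are summable along the arc: take radii so small that $L$ and $L_x$ vary by at most one on the balls. Such a problem is never singular in the sense of [13]. Hence each example in Theorem 2.3 contradicts Theorem 2.1 of [13] as printed. The examples do not affect Theorem 2.2 of [13], where the radius in $x$ is bounded away from zero.

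Tonelli [20] proved that a scalar minimizer of a smooth integrand with $L_{vv}>0$ is regular on an open set of full measure. Ball and Mizel [2] showed that the integral form of (1) can nevertheless fail on the whole interval. Clarke and Vinter [4] extended Tonelli's theorem to vector problems with locally Lipschitz, convex, superlinear integrands. For superlinear integrands without convexity see [5, 6], and for counterexamples with merely continuous integrands see [10, 11]. Koch and Kristensen [15] dispense with upper growth conditions for convex superlinear integrands depending only on the gradient.

Case (b) of Theorem 2.1 is essentially Tonelli's argument and is included for completeness. As far as we know, cases (a) and (c) are new. There the velocity may be unbounded on every interval, as it is in example (iii), so no regular interval need be available.

Several tools are borrowed. Replacement by chords is a form of Lipschitz truncation [1]. Proposition 3.1 is Glaeser's inequality [8], and Proposition 3.2 is Schulz's normal form [17]. The loops in Section 4.2 are the variations behind Goh's condition [9]. Passing to analytic submanifolds to get conclusions on an open dense set follows Sussmann [19]. Example (iii) uses Manià's crossing argument [16].

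We do not know whether (H₃) can be omitted when $n\ge2$, or whether the open set in Theorem 2.2 has full measure. Weak minima, extended-valued integrands and the nonlocal term of [13] are not covered by our positive results.

## 3. Preliminaries

### 3.1. Nonnegative and convex functions

**Proposition 3.1** ([8]). *If $g\ge0$ is of class $C^{1,1}$ on $\mathbb R^N$, then $\sqrt g$ is locally Lipschitz.*

Indeed, for $z$ in a compact set and a small fixed $\theta>0$ we have $0\le g(z-\theta\nabla g(z))\le g(z)-\frac\theta2|\nabla g(z)|^2$.

**Proposition 3.2** ([17]). *Let $e\ge0$ be a smooth convex function on $\mathbb R^n$ with $e(0)=0$ that has property (a) of (H₃). Then there are linear coordinates, a number $d\le n$ and even integers $m_1,\dots,m_d\ge2$ with the following properties. The function $e$ depends only on $w'=(w_1,\dots,w_d)$. With $\delta_\rho w'=(\rho^{1/m_j}w_j)_{j\le d}$,*

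$$\rho^{-1}e(\delta_\rho w')\to Q(w')\qquad(\rho\to0)$$

*locally uniformly, where $Q$ is a convex polynomial, positive off the origin, and $Q\circ\delta_\rho=\rho Q$. On every bounded set,*

$$c\sum_{j\le d}|w_j|^{m_j}\le e(w)\le C\sum_{j\le d}|w_j|^{m_j}.\tag{2}$$

*Proof.* By convexity the sets $S_m=\{w: e(sw)=O(|s|^m)\text{ as }s\to0\}$ are subspaces, and $S_2=\mathbb R^n$. By (a), $e$ vanishes on their intersection $N$. Being convex, it is invariant under translations by $N$.

Choose a basis such that each $S_m$ is spanned by basis vectors and the last $n-d$ vectors span $N$. Let $m_j$ be the order of vanishing of $e$ along the $j$th vector. It is even because $e\ge0$. Convexity gives the upper bound in (2) near zero.

Give $w_j$ the weight $1/m_j$. The upper bound shows that the Taylor series of $e$ has no monomials of weight less than one. So the limit $Q$ exists and is the part of weight one.

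The zero set of the nonnegative convex polynomial $Q$ is a subspace invariant under all $\delta_\rho$. If it were nontrivial, it would contain a nonzero combination $w$ of basis vectors with one and the same $m_j=m$. Then $w\in S_{m+1}$, contrary to the choice of the basis. Hence $Q$ is positive off the origin, and (2) holds near zero. By convexity $e(w)>0$ whenever $w'\ne0$, so (2) holds on bounded sets. $\square$

A degenerate convex function is in general much larger than the square of its gradient. The next proposition says that this does not happen at points where the rank of the Hessian has not increased.

**Proposition 3.3.** *Let $E(X,v)\ge0$ satisfy (H₁), let $e=E(0,\cdot)$ be as in Proposition 3.2, and let $r$ be the rank of $e''(0)$. Then*

$$e(v)\le C\big(|E_v(X,v)|^2+|X|^2\big)$$

*for all $(X,v)$ near the origin at which $E_{vv}$ has rank at most $r$.*

*Proof.* Otherwise there are such points $(X_k,v_k)\to0$ with

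$$\rho_k:=e(v_k)>k\big(|E_v(X_k,v_k)|^2+|X_k|^2\big).$$

Write $v_k=(\delta_{\rho_k}a_k,b_k)$. By (2) we may assume that $a_k\to a$, and then $Q(a)=1$. Put

$$F_k(w')=\rho_k^{-1}E\big(X_k,(\delta_{\rho_k}w',b_k)\big).$$

By Proposition 3.1, $\sqrt{F_k}$ differs from $(\rho_k^{-1}e\circ\delta_{\rho_k})^{1/2}$ by at most $C|X_k|\rho_k^{-1/2}$ on bounded sets. So $F_k\to Q$ locally uniformly. The derivatives of $F_k$ of order $1+\max m_j$ are locally bounded, uniformly in $k$. By interpolation, the first and second derivatives converge as well. Consequently

$$\operatorname{rank}Q''(a)\le r,\qquad \partial_jQ(a)=\lim\rho_k^{-1/2}E_{v_j}(X_k,v_k)=0\quad\text{if } m_j=2 .$$

Exactly $r$ indices have $m_j=2$, because $S_3=\ker e''(0)$. Denote the corresponding variables by $\xi$ and the other components of $w'$ by $\eta$. Then

$$Q=Q_1(\xi)+\sum_j\xi_jR_j(\eta)+Q_2(\eta),$$

where $Q_1$ is a positive definite quadratic form and each $R_j$ has weight $1/2$. Since $Q$ is convex in $\eta$ for every $\xi$, each $R_j$ is affine. The variables $\eta$ have weights at most $1/4$, so $R_j=0$.

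It follows that $\xi=0$ and $Q_2''=0$ at $a$. Euler's identity for weighted homogeneous polynomials, applied first to the derivatives of $Q_2$ and then to $Q_2$, gives $Q_2'=0$ and $Q_2=0$ at $a$. Hence $Q(a)=0$, a contradiction. $\square$

### 3.2. Curves and analytic submanifolds

By a *subarc* of a curve we mean its restriction to a nondegenerate interval.

**Proposition 3.4.** *Let $S$ have the least dimension among the real analytic submanifolds of $\mathbb R^N$ that contain a subarc of a given continuous curve. Then every analytic matrix function on $S$ has constant rank on some open subset of $S$ containing a subarc.*

*Proof.* We may assume $S$ connected. Let $g$ be a minor of the largest size that is not identically zero (if there is none, the matrix is zero). It suffices to show that $g$ does not vanish along a whole subarc.

Suppose it does. Let $k\ge1$ be the least order of vanishing of $g$ at the points of this subarc, which is finite by analyticity. In a chart about a point where it is attained, some derivative of $g$ of order $k-1$ vanishes along the curve and has nonzero differential. Its zero set is locally a submanifold of smaller dimension containing a subarc. This contradicts the choice of $S$. $\square$

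We shall also use the *regularized distance* to a closed set $\Gamma$ [18, Chapter VI, Theorem 2]. This is a function $\Delta$, smooth off $\Gamma$, such that

$$\operatorname{dist}(\cdot,\Gamma)\le\Delta\le C\operatorname{dist}(\cdot,\Gamma),\qquad |\partial^\beta\Delta|\le C_\beta\Delta^{1-|\beta|}\ \text{ off }\Gamma .$$

It follows that $\Delta^{1+\alpha}\in C^{1,\alpha}$ and that $e^{-1/\Delta}$, extended by zero, is of class $C^\infty$.

## 4. Proof of Theorem 2.1

### 4.1. Reduction of the problem

Fix an ordinary point $\tau$ at which (H₃) holds. Shifting time and subtracting an affine function of $t$ from all arcs, we may assume that $\tau=0$, $\bar x(0)=0$ and $\dot{\bar x}(0)=0$. Put $u=\dot{\bar x}$, $e=e_0$ and $I=I_h=[-h,h]$. The symbols $o$ and $O$ refer to $h\to0$, and constants do not depend on $h$. Since $0$ is a Lebesgue point,

$$\int_{I_{2h}}|u|\,dt=o(h).\tag{3}$$

Split the integrand as

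$$L=A+E,\qquad A(X,v)=L(X,0)+\langle L_v(X,0),v\rangle .$$

Then $E$ is nonnegative and convex in $v$, $E(X,0)=0$ and $E(0,\cdot)=e$. For $X,X'=O(h)$ and bounded $w$, Proposition 3.1 gives

$$E(X,w)\le2e(w)+Ch^2,\qquad e(w)\le 2E(X,w)+Ch^2,\tag{4}$$

$$|E(X,w)-E(X',w)|\le C|X-X'|\big(\sqrt{e(w)}+h\big).\tag{5}$$

Define a vector $f$ and a skew-symmetric matrix $B$ by

$$f_i=L_{x_i}-\partial_tL_{v_i},\qquad B_{ij}=\partial_{x_i}L_{v_j}-\partial_{x_j}L_{v_i},$$

all evaluated at the origin. Let $y$ and $y+\xi$ be arcs of size $O(h)$ on an interval $D\subset I_{2h}$. Suppose that $\xi$ vanishes at the ends of $D$ and that $\int_D(|\dot y|+|\dot\xi|)\le C|D|$. Then

$$A[y+\xi;D]-A[y;D]=\int_D\big\langle f+B(\dot y+\tfrac12\dot\xi),\xi\big\rangle\,dt+O\big(h|D|\max|\xi|\big).\tag{6}$$

To see this, differentiate $A[y+\theta\xi;D]$ in $\theta$, integrate by parts, and freeze the coefficients at the origin. They are Lipschitz by (H₁).

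A *competitor* on $D\subset I_{2h}$ is an arc $y$ that agrees with $\bar x$ at the ends of $D$ and whose velocity is bounded independently of $h$. Inserting it into $\bar x$ changes the arc by $O(h)$ in $W^{1,1}$. So for small $h$,

$$L[y;D]\ge L[\bar x;D].\tag{7}$$

**Lemma 4.1.** *Let $\kappa(h)\ge0$, with $\kappa(h)/\sqrt h$ nondecreasing. Suppose that for every small $h$ there are an interval $D$ with $I_h\subset D\subset I_{2h}$ and a competitor $y$ on $D$ such that $\dot y=u$ outside a set of measure $o(h)$ and*

$$L[y;D]\le L[\bar x;D]+h\,\kappa(h)^2 .$$

*Then on the set $G_h=\{t\in I_h:\dot y(t)=u(t)\}$ we have*

$$\Big(\frac1h\int_{G_h}|p(t)-p(0)-tq(0)|^2dt\Big)^{1/2}\le C\kappa(h)+o(h).\tag{8}$$

*Proof.* By (3), both $\int_D|\dot y|$ and $\max|y|$ are $o(h)$. Put

$$g(t)=L_v(t,y,\dot y)-\int_0^tL_x(s,y,\dot y)\,ds-c_h,$$

where the vector $c_h$ makes the mean of $g$ over $D$ zero. Then $g$ is bounded independently of $h$, and $c_h\to p(0)$.

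Let $\xi$ be the primitive of $g$ that vanishes at the ends of $D$. For $0<\theta\le1$ the arc $y-\theta\xi$ is a competitor, and Taylor's formula gives

$$L[y-\theta\xi;D]\le L[y;D]-(\theta-C\theta^2)\int_D|g|^2dt .$$

Fixing a small $\theta$ and using (7), we get $\int_D|g|^2\le Ch\kappa(h)^2$.

Uniformly on $G_h$ we have $g(t)=p(t)-tq(0)-c_h+o(h)$. So (8) holds with $c_h$ in place of $p(0)$. The set $G_h\cap G_{h/2}$ has measure at least $h/2$, and comparing the two estimates on it gives $|c_h-c_{h/2}|\le C\kappa(h)+o(h)$. Since $\kappa(2^{-k}h)\le2^{-k/2}\kappa(h)$, summation yields $|c_h-p(0)|\le C\kappa(h)+o(h)$. $\square$

Suppose that competitors as in the lemma exist with

$$L[y;D]\le L[\bar x;D]+o(h^3).\tag{9}$$

Then we can take $\kappa(h)=o(h)$ with $\kappa(h)/h$ nondecreasing. Estimate (8) and Chebyshev's inequality give $\operatorname{ap}\dot p(0)=q(0)$. It therefore remains to prove (9).

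### 4.2. Analysis in case (a)

We use the coordinates of Proposition 3.2. Put $\gamma_j=1/m_j$ for $j\le d$ and $\gamma_j=0$ for $j>d$, and let

$$\sigma=\min\Big(\{\tfrac12\}\cup\{\gamma_i: f_i\ne0\}\cup\{\gamma_i+\gamma_j:B_{ij}\ne0\}\Big).$$

Steps 1–3 prove (9) when $\sigma=1/2$. Step 4 shows that $\sigma<1/2$ is impossible.

**1. The price of a chord.** Let $D\subset I$ be an interval with $\int_D|u|\le2|D|$. Let $x_D$ be the affine arc that agrees with $\bar x$ at the ends of $D$, and let $v_D$ be its slope. Put

$$\Lambda_D=\min\big\{1,\ h^2+|D|^{-1}E[\bar x;D]\big\},\qquad \nu=\max\{1,|u|\},\qquad \tilde u=u/\nu .$$

By convexity $\nu E(X,\tilde u)\le E(X,u)$. Since $\int_D\nu\le3|D|$ and $e(\tilde u)$ is bounded, (4) gives

$$\int_D\nu\,e(\tilde u)\,dt\le C|D|\Lambda_D.\tag{10}$$

By (2) and Hölder's inequality for the measure $\nu\,dt$, every measurable $Z\subset D$ satisfies

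$$\int_Z|u_j|\,dt\le C\Big(\int_Z\nu\,dt\Big)^{1-\gamma_j}\big(|D|\Lambda_D\big)^{\gamma_j},\qquad j=1,\dots,n.\tag{11}$$

Take $Z=D$. The $j$th components of $v_D$ and of $\bar x-x_D$ are then bounded by $C\Lambda_D^{\gamma_j}$ and $C|D|\Lambda_D^{\gamma_j}$ respectively. In particular $e(v_D)\le C\Lambda_D$. As $h\le\Lambda_D^{1/2}\le\Lambda_D^\sigma$, formula (6) gives

$$\big|A[\bar x;D]-A[x_D;D]\big|\le C|D|^2\Lambda_D^\sigma.\tag{12}$$

To treat $E$, put $w=(1-1/\nu)v_D+\tilde u$. This function is bounded, $\nu(w-v_D)=u-v_D$, and $e(w)\le C(e(v_D)+e(\tilde u))$ by (2). By convexity,

$$E(X,u)\ge\nu E(X,w)-(\nu-1)E(X,v_D).$$

Integrate this over $D$ with $X=(t,\bar x(t))$. Only bounded velocities occur on the right. So we may replace $X$ there by its value $X^*$ at the left end of $D$. By (5), (10) and the Cauchy–Schwarz inequality, the error is at most $C|D|^2\Lambda_D^{1/2}$. Next,

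$$\nu E(X^*,w)-(\nu-1)E(X^*,v_D)\ge E(X^*,v_D)+\langle E_v(X^*,v_D),u-v_D\rangle,$$

and the last term has integral zero. By (5), $|D|E(X^*,v_D)$ differs from $E[x_D;D]$ by at most $C|D|^2\Lambda_D^{1/2}$. Together with (12), this proves

$$L[x_D;D]\le L[\bar x;D]+C|D|^2\Lambda_D^\sigma.\tag{13}$$

**2. The competitor.** Define the nondecreasing functions

$$\epsilon(h)=\sup_{s\le h}\frac1s\int_{I_s}|u|\,dt,\qquad \Lambda(h)=\sup_{s\le h}\Lambda_{I_s},$$

where $\Lambda_{I_s}$ is computed with $s$ in place of $h$. Then $\epsilon(h)\to0$ and $h^2\le\Lambda(h)\le1$.

Let $D_i$ be the maximal dyadic subintervals of $I$ on which the mean of $|u|$ exceeds one. For small $h$ these are proper subintervals, so the means are at most two. Moreover $\sum|D_i|\le\epsilon(h)h$, and $|u|\le1$ almost everywhere outside their union.

Let $y$ equal $x_{D_i}$ on each $D_i$ and $\bar x$ elsewhere. It is a competitor on $I$. We have $\sum|D_i|\Lambda_{D_i}\le|I|\Lambda_I$, so Hölder's inequality gives $\sum|D_i|\Lambda_{D_i}^\sigma\le|I|\Lambda_I^\sigma$. Summing (13), we see that Lemma 4.1 applies with

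$$\kappa(h)^2=C\epsilon(h)\,h\,\Lambda(h)^\sigma.\tag{14}$$

**3. An estimate for $\Lambda(h)$.** Remove from $G_h$ the instants at which $|u(t)|>1$ or Proposition 3.3 does not apply to $(t,\bar x(t),u(t))$. Since $0$ is ordinary, the remaining set $G$ satisfies $|I\setminus G|=o(h)$. Along the arc, $E_v=p(t)-p(0)+O(h)$. Therefore (8) and Proposition 3.3 give

$$\int_Ge(u)\,dt\le Ch(\kappa^2+h^2).$$

Use (2) and Hölder's inequality on $G$. On $Z=I\setminus G$ use (11), noting that $\int_Z\nu=o(h)$. We obtain

$$\frac1h\int_I|u_j|\,dt\le C(\kappa^2+h^2)^{\gamma_j}+o(1)\Lambda_I^{\gamma_j},\qquad j\le d.\tag{15}$$

Hence $e(v_I)\le C(\kappa^2+h^2)+o(\Lambda_I)$.

On the other hand, apply (7) to the chord $x_I$. With (12) and (4) this gives

$$E[\bar x;I]\le E[x_I;I]+Ch^2\Lambda_I^\sigma\le Ch\big(e(v_I)+h^2+h\Lambda_I^\sigma\big).$$

So $\Lambda_I\le C(\kappa^2+h^2+h\Lambda_I^\sigma)+o(\Lambda_I)$. Absorbing the last term and using (14), we get $\Lambda_I\le Ch\Lambda(h)^\sigma$. The right side is nondecreasing in $h$, and so $\Lambda(h)\le Ch\Lambda(h)^\sigma$.

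Put $\lambda=h^{1/(1-\sigma)}$, so that $h\lambda^\sigma=\lambda$. We have shown that

$$\Lambda(h)\le C\lambda,\qquad \kappa(h)^2=o(\lambda).\tag{16}$$

If $\sigma=1/2$, then $\lambda=h^2$ and (9) is proved.

**4. The case $\sigma<1/2$ does not occur.** In this case $h^2=o(\lambda)$. By (15) and (16) for $j\le d$, and by (3) for $j>d$,

$$\int_I|u_j|\,dt=o(h\lambda^{\gamma_j}),\qquad j=1,\dots,n.$$

So the $j$th component of $v_I$ is $o(\lambda^{\gamma_j})$, and (6) gives $A[\bar x;I]-A[x_I;I]=o(h\lambda)$. As $E\ge0$,

$$L[\bar x;I]\ge A[x_I;I]-o(h\lambda).\tag{17}$$

For a smooth $\zeta:[-1,1]\to\mathbb R^n$ vanishing at the ends, put

$$P(\zeta)=\int_{-1}^1\Big(\sum_{\gamma_i=\sigma}f_i\zeta_i+\frac12\sum_{\gamma_i+\gamma_j=\sigma}B_{ij}\zeta_i\dot\zeta_j\Big)ds .$$

There is a $\zeta$ with $P(\zeta)<0$. If $f_i\neq0$ for some $i$ with $\gamma_i=\sigma$, use the $i$th component alone. Otherwise some $B_{ij}$ in the second sum is nonzero, and a suitably oriented circle through the origin in the $(i,j)$-plane will do.

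Fix such a $\zeta$ and a number $\theta\in(0,1]$, and set $\xi_j(t)=h(\theta\lambda)^{\gamma_j}\zeta_j(t/h)$. Then $x_I+\xi$ is a competitor. By (6), (4) and (2),

$$A[x_I+\xi;I]=A[x_I;I]+h\lambda\big(\theta^\sigma P(\zeta)+o(1)\big),\qquad E[x_I+\xi;I]\le h\lambda\big(C\theta+o(1)\big),$$

with $C$ independent of $\theta$. Now (7) and (17) imply $\theta^\sigma P(\zeta)+C\theta\ge0$, which is false for small $\theta$. This settles case (a).

### 4.3. Analysis in cases (b) and (c)

Velocities at which $E$ grows at least linearly can be removed at no cost.

**Lemma 4.2.** *Let $R\ge1$ and $c>0$ be fixed, and let $I_h\subset D\subset I_{2h}$. Let $z$ be an arc that agrees with $\bar x$ at the ends of $D$, with $L[z;D]$ finite and $\int_D|\dot z|=o(h)$. Suppose that $E(t,z,\dot z)\ge c|\dot z|$ on $Z=\{|\dot z|>R\}$. Then for small $h$ there is a competitor $y$ with $L[y;D]\le L[z;D]$ and $\dot y=\dot z$ outside a set of measure $o(h)$.*

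*Proof.* Put $\mu=\int_Z|\dot z|$. Then $\mu=o(h)$, and we may assume $\mu>0$. Fix $\beta\in(0,1)$. For small $h$ there is a set $Z'\subset\{|\dot z|\le\beta\}$ of measure $\mu/\beta$. Let $y$ start at the same point as $z$, with

$$\dot y=0\ \text{ on } Z,\qquad \dot y=\dot z+\frac\beta\mu\int_Z\dot z\,dt\ \text{ on }Z',\qquad \dot y=\dot z\ \text{ elsewhere}.$$

Then $y$ is a competitor and $|y-z|\le2\mu$.

By (6), the integral of $A$ changes by $O(h\mu)$. The integral of $E$ decreases by at least $c\mu$ on $Z$. It increases by at most $C\beta^2|Z'|=C\beta\mu$ on $Z'$, and changes by $O(h\mu)$ elsewhere. Choose first $\beta$ and then $h$ small. $\square$

In case (b), choose $R\ge1$ with $e>0$ on the sphere $|w|=R$. By continuity and convexity, $E(X,w)\ge c|w|$ for small $X$ and $|w|\ge R$. Lemma 4.2 with $z=\bar x$ gives (9).

Suppose now that $n=1$ and neither (a) nor (b) holds. Then the zero set of $e$ is a half-line. After a reflection, $e=0$ on $[0,\infty)$ and $e(-R)>0$ for some $R\ge1$. Here $B=0$.

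If $f\ge0$, put

$$z(t)=\min_{-2h\le s\le t}\big(\bar x(s)+t-s\big),\qquad t\in I_{2h}.$$

This arc is absolutely continuous, $z\le\bar x$, $\dot z\le1$, and $z(-2h)=\bar x(-2h)$. On $U=\{z\ne\bar x\}$ we have $\dot z=1$, and almost everywhere off $U$ we have $\dot z=u$. On each component of $U$ the mean of $u$ is at least one, so $|U|=o(h)$. We can therefore take $D=[-2h,b]$ with $b\in[h,2h]\setminus U$.

Since $f(z-\bar x)\le0$ and $\max|z-\bar x|=o(h)$, formula (6) gives $A[z;D]\le A[\bar x;D]+o(h^3)$. Since $e(1)=0$, estimate (4) gives $E[z;D]\le E[\bar x;D]+Ch^2|U|$. Finally, $|\dot z|>R$ only where $\dot z<-R$. So Lemma 4.2 applies to $z$ and yields (9).

If $f<0$, argue in the same way with $z(t)=\max_{t\le s\le2h}(\bar x(s)+t-s)\ge\bar x(t)$, choosing the left end of $D$ outside $U$.

This proves the first assertion of the theorem. The second follows because analyticity in $v$ implies (a) and strict convexity implies (b). $\square$

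## 5. Proofs of other theorems

### 5.1. Proof of Theorem 2.2

By Theorem 2.1 it is enough to show that every interval contains a subinterval on which $p$ agrees almost everywhere with an absolutely continuous function. We pass to subintervals several times without changing notation.

**1. Separation of the affine directions.** Let $S$ be an analytic submanifold of least dimension containing a subarc of $(t,\bar x(t))$. The vector $(1,\dot{\bar x}(t))$ is tangent to $S$ for almost every $t$ in the corresponding interval. So, after shrinking, $S$ is parametrized by an analytic embedding $(t,y)\mapsto(t,\psi(t,y))$, and $\bar x=\psi(t,\bar y)$ with $\bar y$ absolutely continuous. If $\dim S=1$, then $\bar x$ is analytic and we are done. Otherwise $\bar y$ is a $W^{1,1}$-local minimizer, with fixed ends, for the analytic integrand

$$\tilde L(t,y,w)=L(t,\psi,\psi_t+\psi_yw),$$

which is convex in $w$.

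Let $N(t,y)$ be the kernel of the analytic matrix $\int_{|w|\le1}\tilde L_{ww}\,dw$. By convexity and analyticity, $\tilde L_{ww}$ annihilates $N$ for all $w$. Conversely, if $\tilde L(t,y,\cdot)$ is affine on a segment, it is affine on the whole line and on all parallel lines, so the direction of the segment lies in $N$.

By Proposition 3.4 we may assume that $\dim N$ is constant. Locally, choose an invertible analytic matrix $F(t,y)$ whose last $\dim N$ columns span $N$. For $w=F(t,y)(a,b)$, with $b$ the coordinates along these columns,

$$\tilde L(t,y,w)=K(t,y,a)+\langle\beta(t,y),b\rangle,\tag{18}$$

where $K$ and $\beta$ are analytic and $K$ is strictly convex in $a$. We regard $(a,b)$ as the control in the system $\dot y=F(t,y)(a,b)$. Let $(\bar a,\bar b)$ be the control of $\bar y$.

For $\eta\in N$ we have $\langle L_{vv}\psi_y\eta,\psi_y\eta\rangle=0$, and hence $L_{vv}\psi_y\eta=0$. Thus the full gradient $L_v(t,\psi,\psi_t+\psi_yF(a,b))$ does not depend on $b$. It remains to prove that $\bar a$ is absolutely continuous on a subinterval.

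**2. Boundedness of $\bar a$.** Let $\tau$ be a Lebesgue point of $(\bar a,\bar b)$, and put $a_0=\bar a(\tau)$. Subtracting from $\tilde L$ a linear function of $w$ with constant coefficients preserves both minimality and the form (18). So we may assume that $K_a=0$ and $\beta=0$ at $(\tau,\bar y(\tau),a_0)$. By strict convexity, for $(t,y)$ near $(\tau,\bar y(\tau))$,

$$K(t,y,a)-K(t,y,a_0)\ge c|a-a_0|\quad\text{if }|a-a_0|\ge1 .$$

Within $[\tau-h,\tau+h]$ put $Z=\{|\bar a-a_0|>1\}$ and $\mu=\int_Z|\bar a-a_0|$. Then $\mu=o(h)$. Replace $\bar a$ by $a_0$ on $Z$, and then add a constant vector $\omega/2h$, with $|\omega|\le h$, to the whole control.

By Gronwall's inequality the trajectory moves by $O(\mu+|\omega|)$. Its right end moves by

$$F(\tau,\bar y(\tau))\,\omega+O(\mu+h|\omega|).$$

By Brouwer's theorem some $\omega=O(\mu)$ restores the end point. The new arc is $W^{1,1}$-close to $\bar y$.

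We estimate the change of the integral of (18) in three stages. Replacing $\bar a$ on $Z$ lowers it by at least $c\mu$. Moving the trajectory then changes it by $O(h\mu)$. Adding $\omega/2h$ changes it by $o(\mu)$, because the means of $|K_a|$ and $|\beta|$ over the interval tend to zero. Minimality forces $\mu=0$ for small $h$, so $\bar a$ is essentially bounded near $\tau$.

**3. Absolute continuity of $\bar a$.** On this interval the $y$-derivatives of the dynamics and of (18) are bounded near the process by $C(1+|\bar b|)$, which is summable. So the cost and the end point are $C^1$ functions of an $L^\infty$ perturbation of the control. The end point map is a submersion because $F$ is invertible. The multiplier rule gives an absolutely continuous adjoint arc $\pi$ with $F^{\mathsf T}\pi=(K_a,\beta)$ almost everywhere.

The analytic map $\Phi(t,y,a)=(t,y,K_a(t,y,a))$ is injective by strict convexity. We have just shown that its composition with the bounded curve $\gamma(t)=(t,\bar y(t),\bar a(t))$ agrees almost everywhere with an absolutely continuous curve. Since $\Phi$ is a homeomorphism on compact sets, $\gamma$ becomes continuous after correction on a null set.

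Apply Proposition 3.4 to $\gamma$. We obtain an analytic submanifold that contains a subarc of $\gamma$ and on which $\Phi$ has constant rank. An injective map of constant rank is an immersion, and so has a smooth local left inverse. Hence $\gamma$ is absolutely continuous on a subinterval. $\square$

### 5.2. Proof of Theorem 2.3

We write $x=(y,z)$ and $v=(\dot y,\dot z)$. In each example the prescribed end points are those of the arc we construct. The first two examples rest on the following inequality.

**Lemma 5.1.** *Let $z$ be absolutely continuous on $[0,1]$ with $z(0)=0$, let $g\ge0$ be measurable, and let $0<c\le1/4$. Suppose that $\int_Dg\ge c\,8^{-k}$ for every $k\ge2$ and every dyadic interval $D$ of length $2^{-k}$ on which $|z|\ge4^{-k}/2$. Then*

$$\int_0^1(\dot z^2+g)\,dt\ge\frac c4\int_0^1|z|\,dt .$$

*Proof.* If $\max|z|>1/4$, use $\int\dot z^2\ge\max z^2$. Otherwise assign to each $t<1$ with $z(t)\ne0$ the half-open dyadic interval $D\ni t$ of length $2^{-k}$, where $4^{-k}<|z(t)|\le4^{1-k}$.

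Either the hypothesis applies to $D$, or $z$ varies on $D$ by at least $4^{-k}/2$, so that $\int_D\dot z^2\ge8^{-k}/4$. In both cases $\int_D(\dot z^2+g)\ge c\,8^{-k}$.

The maximal assigned intervals are disjoint and cover $\{t<1: z(t)\ne0\}$. On a maximal one $|z|\le4^{1-k}$, and so $\int_D|z|\le4\cdot8^{-k}$. It remains to sum over them. $\square$

**(i)** For integers $k$ put

$$V_k(t,z)=-k+2^k\sin^2(2^k\pi t)+64\,k\,16^kz^2\quad(k\ge0),\qquad V_k=3|k|\quad(k<0),$$

and let $V=\inf_kV_k$. Using the entire function $\chi(s)=e^{-\cosh s}s^{-2}\sin^2\pi s$, define

$$W(t,z,w)=\frac{\sum_k\chi(w-k)V_k(t,z)}{\sum_k\chi(w-k)},\qquad L=W(t,z,\dot y)+2\dot y+\dot z^2+\frac z{32}.$$

For bounded complex arguments with $|\operatorname{Im}w|\le1$ we have $|\chi(w-k)|\le C\exp(-ce^{|k|})$ and $|V_k|\le\exp(C2^{|k|})$. The denominator is positive for real $w$. So $L$ is real analytic.

The function $W$ is a weighted mean of the $V_k$. Hence $W\ge V$, with strict inequality for noninteger $w$, and $W(t,z,k)=V_k(t,z)$. Also $V_k+2k\ge|k|$, and the weighted mean of $|k-w|$ is bounded by periodicity. So $W+2w\ge|w|-C$, which gives the stated lower bound for $L$.

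We have $V_0\le1$, while for $k\ge0$ the set $\{t\in[0,1]:V_k(t,0)\le1\}$ has measure at most $((k+1)2^{-k})^{1/2}$. Therefore $V(t,0)$ is attained for almost every $t$ at an index $k(t)\ge0$, and $k(\cdot)$ is summable. The index is unique almost everywhere, because the $V_k(\cdot,0)$ are distinct analytic functions. Put $\bar y(t)=\int_0^tk(s)\,ds$ and $\bar z=0$. For any admissible arc,

$$J(y,z)-J(\bar y,0)=\int_0^1\Big(\dot z^2+\frac z{32}+g\Big)dt,\qquad g=W(t,z,\dot y)-V(t,0)\ge0 .$$

Suppose that $k\ge2$, $|z|\ge4^{-k}/2$ and $2^k\sin^2(2^k\pi t)\le1$. Then $V(t,0)\le1-k$. On the other hand, $V_j(t,z)\ge0$ for $j\ge k-1$ and for $j<0$, while $V_j\ge2-k$ for the remaining $j$. So $g\ge1$.

The condition on $t$ holds on a fraction at least $\frac2\pi2^{-k/2}$ of each dyadic interval of length $2^{-k}$. Thus Lemma 5.1 applies with $c=1/4$, and

$$J(y,z)-J(\bar y,0)\ge\frac1{32}\int_0^1|z|\,dt .$$

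If the two values of $J$ are equal, then $z=0$ and $g=0$, which forces $\dot y=k(t)$. So the minimizer is unique. Along it $p=(2,0)$ and $q=(0,1/32)$.

**(ii)** For $k\ge2$ and a dyadic interval $D\subset[0,1]$ of length $2^{-k}$, let $D^*$ and $D^{**}$ be the concentric intervals of lengths $l_k=2^{-k}k^{-3}$ and $3l_k$. Define $\bar y$ by

$$\bar y(0)=0,\qquad \dot{\bar y}=\sum_{k\ge2}\ \sum_{|D|=2^{-k}}k\,\mathbf 1_{D^*}.$$

The series converges in $L^1$. Let $\Delta(t,y)$ be the regularized distance to the graph of $\bar y$, and put

$$L=\dot z^2+\varepsilon z+g,\qquad g=\Delta(t,y)^{1+\alpha}+z^2e^{\dot y^2}.$$

This integrand has the required convexity and smoothness. We check the hypothesis of Lemma 5.1 along an arbitrary admissible arc. Let $|z|\ge4^{-k}/2$ on $D$.

If $\int_{D^{**}}|\dot y|\ge kl_k/2$, Jensen's inequality gives

$$\int_Dg\,dt\ge\tfrac34\,16^{-k}\,l_k\,e^{k^2/36}\ge c\,8^{-k}.$$

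Otherwise $y$ oscillates on $D^{**}$ by less than $kl_k/2$, whereas $\bar y$ rises by at least $kl_k$ across $D^*=[t^-,t^+]$. So either $y\le\bar y(t^+)-kl_k/4$ throughout $D^{**}$, or $y\ge\bar y(t^-)+kl_k/4$ throughout $D^{**}$.

In the first case, since $\bar y$ is increasing, $\Delta(t,y(t))\ge l_k/2$ on $[t^++l_k/2,\,t^++l_k]$. In the second case the same holds on $[t^--l_k,\,t^--l_k/2]$. Because $\alpha<1$,

$$\int_Dg\,dt\ge(l_k/2)^{2+\alpha}\ge c\,8^{-k}.$$

The constant $c\in(0,1/4]$ can be chosen to depend only on $\alpha$. With $\varepsilon=c/8$, the lemma gives $J(y,z)\ge\varepsilon\int|z|$. So $(\bar y,0)$, for which $J=0$, is a minimizer. Any minimizer has $z=0$ and $\Delta(t,y)=0$, so it is the only one. Along it $p=0$ and $q=(0,\varepsilon)$.

**(iii)** Let $t_1,t_2,\dots$ be distinct points dense in $(0,1)$. Put

$$\bar y(t)=\sum_j2^{-j}\operatorname{sgn}(t-t_j)|t-t_j|^{1/2},\qquad \bar z(t)=\sum_j\beta_j\max\{t-t_j,0\},$$

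where the numbers $\beta_j>0$, with $\sum\beta_j\le1$, will be chosen later. Both functions are absolutely continuous. Let $\Delta$ be the regularized distance to the graph of $\bar x=(\bar y,\bar z)$ over $[0,1]$, and set

$$L=\dot z^2+e^{-1/\Delta(t,y,z)}\,e^{\dot y^4}.$$

Denote the integral of the second term by $P(x)$. Since $|\bar y(t)-\bar y(s)|\le(2|t-s|)^{1/2}$,

$$|y-\bar y(t)|\ge\delta,\quad 0<\delta\le1\quad\Longrightarrow\quad\Delta(t,y,z)\ge\delta^2/8.\tag{19}$$

*Claim.* There are numbers $\omega_j>0$, independent of the $\beta_i$, such that $P(x)\ge\omega_j$ for every admissible arc with $x(t_j)\ne\bar x(t_j)$.

We may assume $P(x)<\infty$. Then $\dot y\in L^4$ near $t_j$, so $y(t_j+s)-y(t_j)=O(|s|^{3/4})$. Suppose $y(t_j)\le\bar y(t_j)$; in the opposite case argue symmetrically to the left of $t_j$.

Put $b=2^{-j}$ and $\eta(s)=y(t_j+s)-\bar y(t_j)$, and note that $\bar y(t_j+s)-\bar y(t_j)\ge b\sqrt s$. The ratio $\eta(s)/\sqrt s$ is less than $b/4$ for small $s>0$ and at least $b$ at $s=1-t_j$. So on some interval $[s_0,s_1]$ it passes from $b/4$ to $b/2$ and stays between these values.

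Let $\delta=b\sqrt{s_0}/4$ and $D=[s_0,\min\{s_1,4s_0\}]$. On $t_j+D$ we have $\bar y-y\ge\delta$, and $y$ increases across this interval by at least $\delta$. Also $M:=\delta/|D|\ge b^2/(48\delta)$. By (19), Jensen's inequality and the bound $M\le e^{M^4/2}$,

$$P(x)\ge e^{-8/\delta^2}\,\frac{\delta\, e^{M^4}}M\ge\delta\exp\Big(\frac12\Big(\frac{b^2}{48\delta}\Big)^4-\frac8{\delta^2}\Big).$$

The right side has a positive infimum $\omega_j$ over $0<\delta\le1$. This proves the claim.

Now choose the $\beta_i$ so that $(\sum_{i\ge j}\beta_i)^2<\omega_j$ for all $j$. Let $x\ne\bar x$ be admissible, and let $j$ be the first index with $x(t_j)\ne\bar x(t_j)$. We may assume that $\zeta=z-\bar z$ has a square summable derivative. Then $|\zeta|\le\|\dot\zeta\|_{L^2}$, and

$$J(x)-J(\bar x)=P(x)+\int_0^1\dot\zeta^2dt-2\sum_{i\ge j}\beta_i\zeta(t_i)\ge\omega_j-\Big(\sum_{i\ge j}\beta_i\Big)^2>0 .$$

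Thus $\bar x$ is the unique minimizer. Along it $q=0$ and $p=(0,2\dot{\bar z})$, which jumps at every $t_j$. $\square$
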